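# Time horizon of the mean field limit for a linear network of neurons with heavy-tailed random interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ linear Hopfield neurons coupled by centered i.i.d. weights. For bounded weights and fixed times, Faugeras, Soret and Tanré showed that each potential converges to its damped initial value plus a Gaussian process with a Bessel covariance. We assume only that the weights have tail $O(x^{-\alpha})$, with $2<\alpha\le 8/3$, and that the initial values are i.i.d. and square integrable. We prove that their limit describes the normalized finite-dimensional marginals uniformly up to any time $o(N^{2-4/\alpha})$. If the tail is asymptotic to a positive multiple of $x^{-\alpha}$ and there is no noise, this condition on the time is also necessary. At times of order $N^{2-4/\alpha}$, conditionally on the largest weight staying below a threshold, the variance of the Gaussian process is multiplied by an explicit function of the weights. For such exact power tails this factor remains random in the limit, and propagation of chaos fails. The approximation results extend to additive Brownian noise.

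*AMS Subject Classification (2020):* 60B20, 60F05, 60K35, 82C44, 92B20

## 1 Introduction

We ask for how long a finite network of neurons with random interactions follows its mean field limit. For asymmetric linear couplings the limit was derived by Crisanti and Sompolinsky [7]. Ben Arous and Guionnet [3] established it for Langevin dynamics with Gaussian weights. Faugeras, Soret and Tanré [12] treated the linear Hopfield network with arbitrary bounded i.i.d. weights by the method of moments, and expressed the limit through the Bessel function $I_0$. Universality for wider classes of diffusions is due to Dembo, Lubetzky and Zeitouni [9] and to Dembo and Gheissari [8]. Arnese and Hu [2] obtained rates of convergence. These results concern a fixed time interval.

Longer times have been studied for the Euclidean norm of the solution. Erdős, Krüger and Renfrew [10, 11] proved the Bessel formula of Chalker and Mehlig [6] up to time $N^c$, for a small $c>0$, when the weights have moments of all orders. For complex Gaussian matrices, Seleznova [15] showed that the mean squared Frobenius norm of the power of order $\tau\sqrt N$ is amplified by $\sinh(\tau^2/2)/(\tau^2/2)$. Seleznova and Dörnemann [16] determined its fluctuations. For heavy-tailed weights of finite variance, Bordenave, Chafaï and García-Zelada [5] proved that the spectral radius has the same limit as in the Gaussian case. This does not describe the dynamics at polynomial times.

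We extend the theorem of [12] to weights with tail index $\alpha\in(2,8/3]$ and to times that grow with $N$. Our main result is that, for exact power tails and without noise, the limit is valid on $[0,T_N]$ if and only if $T_N=o(N^{2-4/\alpha})$. At the critical scale the individual large weights become visible, and we compute their effect in closed form. This second result is conditional on the largest weight being not too large, and we do not obtain the best constant in that condition.

The proof fixes the large weights and compares the others with Gaussian ones. Conditioning on the large entries is a familiar device, see Aggarwal [1]. The comparison follows the self-consistent interpolation of Knowles and Yin [14]. We run it in a norm for which the error estimate closes with at most three moments. The Gaussian computation reduces pairings to diagrams, in the spirit of Feldheim and Sodin [13], and sums them with a formula of Boccara [4]. Products of long cycles also govern the Gaussian moments in [16].

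### Plan of the paper

Section 2 gives the model and the hypotheses. Section 3 treats the network without noise and contains the main results, Theorems 3.1 and 3.2. Section 4 adds the noise (Theorem 4.1). Both sections rest on the central limit theorem of Lemma 3.6.

## 2 Network model

The vector $V^{(N)}=(V^{1,(N)},\dots,V^{N,(N)})$ of membrane potentials solves
$$dV^{(N)}(t)=\Big(-\lambda+\frac{J}{\sqrt N}\Big)V^{(N)}(t)\,dt+\gamma\,dB(t),\qquad V^{(N)}(0)=V_0 .$$
Here $\lambda,\gamma$ are real constants, $J$ is the $N\times N$ matrix of weights and $B$ is a standard Brownian motion in $\mathbb R^N$. Thus
$$V^{(N)}(t)=e^{-\lambda t}\Big[e^{tJ/\sqrt N}V_0+\gamma\int_0^te^{\lambda u}e^{(t-u)J/\sqrt N}dB(u)\Big].\tag{2.1}$$
We take $J$, $V_0$, $B$ independent and always assume the following. The laws of the entries do not depend on $N$.

**(H1)** The $V_0^j$ are i.i.d. and $\phi_0=\mathbb E(V_0^1)^2<\infty$. If $\gamma=0$, then $\phi_0>0$.

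**(H2)** The $J_{ij}$ are i.i.d., centered, of variance $\sigma^2>0$, and $\mathbb P(|J_{11}|>x)=O(x^{-\alpha})$ for some $\alpha\in(2,8/3]$.

Bounded weights satisfy (H2) with $\alpha=8/3$. Some statements also use:

**(H3)** $x^\alpha\,\mathbb P(|J_{11}|>\sigma x)\to a_0\in(0,\infty)$ as $x\to\infty$.

We set
$$\kappa=2-4/\alpha\in(0,1/2].$$

Let $I_0(z)=\sum_{\ell\ge0}(z/2)^{2\ell}/\ell!^2$ and $\widetilde I_0=I_0-1$. The mean field limit of [12] is
$$V^{k,(\infty)}(t)=e^{-\lambda t}\Big[V_0^k+\gamma\int_0^te^{\lambda u}dB^k(u)+Z^k(t)+\gamma A^k(t)\Big].$$
The $Z^k$ and $A^k$ are centered Gaussian processes, independent of each other and of $(J,V_0,B)$. For $s\le t$,
$$\mathbb E\,Z^k(s)Z^k(t)=\phi_0\widetilde I_0(2\sigma\sqrt{st}),\qquad \mathbb E\,A^k(s)A^k(t)=\int_0^se^{2\lambda u}\widetilde I_0\big(2\sigma\sqrt{(s-u)(t-u)}\big)du .$$
Since the potentials may grow or decay exponentially, we divide them by $\Lambda(t)$, where
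$$\Lambda(t)^2=\mathbb E\,V^{k,(\infty)}(t)^2=\phi_0e^{-2\lambda t}I_0(2\sigma t)+\gamma^2\int_0^te^{-2\lambda u}I_0(2\sigma u)\,du .$$

**Definition 2.1.** The mean field limit is *valid on $[0,T_N]$* if, for all fixed $p$ and $d$, the bounded Lipschitz distance between the laws of
$$\big(V^{k,(N)}(t_a)/\Lambda(t_a)\big)_{k\le p,\,a\le d}\quad\text{and}\quad\big(V^{k,(\infty)}(t_a)/\Lambda(t_a)\big)_{k\le p,\,a\le d}$$
tends to $0$, uniformly in $t_1,\dots,t_d\in(0,T_N]$.

As in the proofs of [12], we therefore work with finite-dimensional marginals. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_n$ the Schatten norm of order $n$.

## 3 Long-time behavior of the particle system without Brownian noise ($\gamma=0$)

### 3.1 Mean field limit and its correction

**Theorem 3.1.** *Assume (H1), (H2) and $\gamma=0$. If $T_N=o(N^\kappa)$, the mean field limit is valid on $[0,T_N]$. Under (H3), it is valid on $[0,T_N]$ only if $T_N=o(N^\kappa)$.*

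To describe times of order $N^\kappa$, put $y_{ij}=J_{ij}^2/(\sigma N)^2$. When $\sigma t\max y_{ij}<1$, define
$$\Phi_N(t)=e^{-\sigma t}\int_0^1e^{(u-\frac12)\sigma^2t^2/N}\prod_{i,j=1}^N\frac{1+(1-u)\sigma ty_{ij}}{1-u\sigma ty_{ij}}\;du .\tag{3.1}$$

**Theorem 3.2.** *Assume (H1), (H2) and $\gamma=0$. There is $c_\alpha\in(0,1)$, depending only on $\alpha$, with the following property. Fix $\tau>0$ and $p,d\ge1$, and set*
$$\Omega_N=\{\tau N^\kappa\max y_{ij}\le c_\alpha\},\qquad \widehat V^{k}(t)=e^{-\lambda t}\big[V_0^k+\sqrt{\Phi_N(t)}\,Z^k(t)\big].$$
*Conditionally on $\Omega_N$, the bounded Lipschitz distance between the laws of*
$$\Big(\sqrt{\Phi_N(t_a)},\frac{V^{k,(N)}(t_a)}{\Lambda(t_a)}\Big)_{k\le p,\,a\le d}\quad\text{and}\quad\Big(\sqrt{\Phi_N(t_a)},\frac{\widehat V^{k}(t_a)}{\Lambda(t_a)}\Big)_{k\le p,\,a\le d}$$
*tends to $0$, uniformly in $0<\sigma t_a\le\tau N^\kappa$.*

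By (H2) and independence, $\liminf\mathbb P(\Omega_N)>0$ for every $\tau$, and $\mathbb P(\Omega_N^c)\le C\tau^{\alpha/2}$.

Under (H3), let $(\zeta_i)$ be the Poisson process on $(0,\infty)$ with $\mathbb E\#\{\zeta_i>x\}=a_0x^{-\alpha/2}$. Let $\mathcal S$ be the limit, as $x\downarrow0$, of the centered sum of its points larger than $x$. This is an $\alpha/2$-stable variable. Define
$$\Phi(\tau)=e^{\tau\mathcal S}\int_0^1e^{(u-\frac12)\tau^2\mathbf 1_{\alpha=8/3}}\prod_i\Big(\frac{1+(1-u)\tau\zeta_i}{1-u\tau\zeta_i}\,e^{-\tau\zeta_i}\Big)du .$$

**Corollary 3.3.** *Assume also (H3), and let $\sigma t_N=\tau N^\kappa$. Conditionally on $\Omega_N$,*
$$\big(V^{k,(N)}(t_N)/\Lambda(t_N)\big)_{k\le p}\longrightarrow\sqrt{\Phi(\tau)}\,(\mathcal N_1,\dots,\mathcal N_p)\quad\text{in law}.$$
*Here $(\zeta_i)$ is conditioned on $\tau\max\zeta_i\le c_\alpha$, and the $\mathcal N_k$ are independent standard Gaussian variables, independent of $(\zeta_i)$. The law of $\Phi(\tau)$ has unbounded support.*

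**Remark 3.4.** The integral (3.1) diverges when $\sigma t\max y_{ij}=1$, so some restriction on the largest weight is unavoidable in Theorem 3.2. Our $c_\alpha$ is small, and we do not determine the limit outside $\Omega_N$. Theorem 3.1 involves no conditioning.

The proofs use the constants
$$\frac2\beta=1-\frac{2\kappa}3,\qquad\delta=\frac\kappa{24},\qquad\delta'=\frac{\delta(\beta-\alpha)}2,\qquad\varepsilon=\frac{\delta'}{20},$$
so that $\alpha<\beta\le3$. We fix an even integer $n>2/\varepsilon$. A constant $c_0\le1/4$, depending only on $n$, is chosen in the proof of Lemma 3.8, and $c_\alpha=c_0/12$.

Let $L\asymp N^\kappa$ be an integer and put $M=N^{2/\beta}\sqrt{L/N}$. Then
$$L^2=O(N),\qquad M\asymp N^{1/2-\kappa/6},\qquad (N/L)^{\beta/2}=O(N^{1-\kappa/3}).\tag{3.2}$$

**Definition 3.5.** A sequence of $N\times N$ matrices $X=Y+H$ is *reduced* if the following two conditions hold.

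1. $H$ is deterministic and has $m=O(N^{2\delta})$ nonzero entries. Their $2m$ row and column indices are all distinct, and form a set $\mathcal I$. The nonzero values $\eta_1,\dots,\eta_m$ of $H_{ij}^2/N$ satisfy $\max\eta_i\le c_0/L$ and $\sum\eta_i^2=O(L^{-2})$. We put $h=\sum\eta_i$, so $h\to0$.
2. $Y$ vanishes on the support of $H$. Its other entries are independent copies of a centered variable $x$ with
$$\mathbb Ex^2=\frac1{N(1+h)},\qquad\mathbb E|\sqrt Nx|^{1+\alpha/2}=O(1),\qquad\mathbb E|x|^\beta=O(M^{-\beta}N^{-\delta'}).$$

To a reduced matrix we attach $\mu_r=\sum_i\eta_i^r+\mathbf 1_{r=2}/N$ for $r\ge2$, and
$$g(t)=\int_0^1\exp\Big(\sum_{r\ge2}\frac{t^r\mu_r}r\big(u^r-(u-1)^r\big)\Big)du .\tag{3.3}$$
Since $L^r\mu_r\le C4^{-r}$, the functions $g$, $1/g$ and $Lg'$ are bounded on $[0,L]$.

An *input* is a deterministic family of vectors $\xi=(\xi_\ell)_{0\le\ell<L}$, extended by $0$ for $\ell\ge L$. Put $Q_{\ell\ell'}=\langle\xi_\ell,\xi_{\ell'}\rangle/N$. The input is *regular* if
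$$\sum_\ell Q_{\ell\ell}=O(1),\qquad\sum_{\ell,\ell'}|Q_{\ell\ell'}|=o(L),\qquad\sum_\ell\sum_{j\in\mathcal I}\xi_{\ell,j}^2=o(L).\tag{3.4}$$

**Lemma 3.6.** *Border a reduced matrix $X$ with $p$ new rows and columns filled with independent copies of $x$, and call the result $\bar X$. Let $\xi^1,\dots,\xi^d$ be inputs in $\mathbb R^{N+p}$ satisfying (3.4), with the new indices added to $\mathcal I$. Put $Q^{ab}_{\ell\ell'}=\langle\xi^a_\ell,\xi^b_{\ell'}\rangle/N$. Assume that $\sum_{\ell,\ell'}|Q^{ab}_{\ell\ell'}|=o(L)$ and $\max_j|\xi^a_{1,j}|=o(\sqrt N)$ for all $a,b$.*

*Then the $p$ vectors*
$$\Big(\big(\textstyle\sum_{\ell\ge1}\bar X^\ell\xi^a_\ell\big)_k\Big)_{a\le d},\qquad k\text{ a new index},$$
*are jointly within $o(1)$, in bounded Lipschitz distance, of independent centered Gaussian vectors with covariance $\Sigma_{ab}=\sum_{\ell\ge1}g(\ell)Q^{ab}_{\ell\ell}$.*

*Proof of Lemma 3.6.* We first encode the powers of $X$. Index $\mathbb R^L$ by $0,\dots,L-1$, and let $S$ be the nilpotent shift, $(Sw)(\ell)=w(\ell+1)$. For an input $\xi$, write $\xi_{\cdot,l}=(\xi_{\ell,l})_\ell\in\mathbb R^L$ and define
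$$G_{kl}=\sum_{\ell<L}(X^\ell)_{kl}S^\ell,\qquad K_l=[e_l,Xe_l,\dots,X^{L-1}e_l],$$
$$W_k=\sum_lG_{kl}\,\xi_{\cdot,l},\qquad U=\sum_{\ell<L}X^\ell\xi_\ell .$$
The $G_{kl}$ are the blocks of $(I-X\otimes S)^{-1}$. Row $k$ of $K_l$ is the top row of $G_{kl}$, and $U_k=W_k(0)$. We need the next lemma, whose proof is given afterwards.

**Lemma 3.7.** *Let $X$ be reduced and $\xi$ regular. With probability tending to one,*
$$\frac1{N^2}\sum_{k,l}\|G_{kl}\|_n^2\le N^{2\varepsilon}\frac LN,\qquad\frac1N\sum_l\|K_l\|_n^2\le N^{2\varepsilon},\qquad\frac1N\sum_k|W_k|^2\le N^{2\varepsilon}L .\tag{3.5}$$
*On this event $\|X^\ell\|\le N$ for all $\ell<L$, if $N$ is large. Moreover, in probability,*
$$\frac{|U|^2}N-\sum_{\ell\ge0}g(\ell)Q_{\ell\ell}\to0,\qquad\frac1{N^2}\sum_k(U_k-\xi_{0,k})^4\to0 .\tag{3.6}$$

Fix one of the inputs, call it $\xi$, and assume as we may that $\xi_0=0$. In this proof $k,k'$ are new indices and $j,l$ are old ones. Let $r_k,c_k\in\mathbb R^N$ be the new rows and columns. The objects $G,W$ refer to $X$ and the old coordinates of $\xi$, and $\bar W$ refers to $\bar X$.

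Eliminating the old indices from $\bar W=\xi+(\bar X\otimes S)\bar W$ gives $\bar W_k=W_k^\circ+\sum_{k'}\Delta_{kk'}\bar W_{k'}$, where
$$W^\circ_k=\xi_{\cdot,k}+S\sum_jr_{k,j}W_j,\qquad\Delta_{kk'}=\bar X_{kk'}S+S^2\sum_{j,l}r_{k,j}G_{jl}c_{k',l}.$$
Let $\widehat K_k$ be the matrix with columns $(X^T)^\ell r_k$, $\ell<L$.

Schatten classes of order $n\ge2$ have type 2 [17]. Hence $\mathbb E\|\sum A_i\|_n^2\le C_n\sum\mathbb E\|A_i\|_n^2$ for independent centered random matrices $A_i$. Apply this to the sums over the entries of $r_k$ and of $c_{k'}$, and use (3.5) for the reduced matrices $X$ and $X^T$. With probability tending to one,
$$\|\Delta\|\le N^{2\varepsilon}\sqrt{L/N},\qquad|W^\circ|\le N^{2\varepsilon}\sqrt L,\qquad\|\widehat K_k\|\le N^{2\varepsilon}.$$

Now write $(\bar W_k)_k=W^\circ+\Delta W^\circ+\Delta^2(I-\Delta)^{-1}W^\circ$. The last term is $O(N^{6\varepsilon-1}L^{3/2})=o(1)$. For the middle term,
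$$(\Delta_{kk'}W^\circ_{k'})(0)=\bar X_{kk'}W^\circ_{k'}(1)+\langle c_{k'},\widehat K_kS^2W^\circ_{k'}\rangle .$$
Given $X$ and the rows $r_k$, this is centered with variance $O(N^{8\varepsilon}L/N)=o(1)$. Therefore
$$\Big(\sum_{\ell\ge1}\bar X^\ell\xi^a_\ell\Big)_k=\langle r_k,U^a\rangle+o_{\mathbb P}(1),\qquad U^a=\sum_{\ell\ge0}X^\ell\xi^a_{\ell+1},$$
where $U^a$ uses only the old coordinates of $\xi^a$.

Apply (3.6) to these shifted inputs and to their pairwise sums, which are regular. Since $g'=O(1/L)$, we get $\langle U^a,U^b\rangle/N=\Sigma_{ab}+o_{\mathbb P}(1)$ and $\max_j|U^a_j|=o_{\mathbb P}(\sqrt N)$. The rows $r_k$ are independent of each other and of $X$. Lyapunov's central limit theorem, conditionally on $X$, completes the proof. ∎

We prove Lemma 3.7 first for Gaussian weights.

**Lemma 3.8.** *Let $H$ be as in Definition 3.5, and let all entries of $Y$ be independent centered Gaussian variables of variance $1/(N(1+h))$. Put $P_1=Y$ and $P_\ell=Y(Y+H)^{\ell-2}Y$ for $\ell\ge2$. Let $u$ be a unit vector, $\xi$ an input and $w=\sum_{\ell\ge1}P_\ell\xi_\ell$.*

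*(a) $\mathbb E\langle u,w\rangle^n\le C(\sum_\ell Q_{\ell\ell})^{n/2}$.*

*(b) For $E\in\{I,H\}$, the matrix $A$ with rows $u^TP_\ell E$, $1\le\ell<L$, satisfies $\mathbb E\|A\|_n^n\le CL$.*

*(c) If (3.4) holds, with $o(N)$ allowed in its last condition, then $|w|^2/N-\sum_{\ell\ge1}g(\ell)Q_{\ell\ell}\to0$ in probability.*

*The constant $C$ does not depend on $u$ or $\xi$.*

*Proof of Lemma 3.8.* **Step 1: words and skeletons.** We expand $N^{n/2}\,\mathbb E\prod_{r=1}^nu_r^TP_{\ell_r}z_r$. Steps 1 to 3 also apply with $2$ or $4$ in place of $n$.

Since $H^2=0$, $P_\ell$ is the sum of the *words* $YT_1YT_2\cdots Y$, with $T_i\in\{I,H\}$, that contain $\ell$ letters $Y$ or $H$ in total. A word has a *start* carrying $u_r$, an *end* carrying $z_r$, and a *junction* for each $T_i$. A junction is *marked* if $T_i=H$.

Wick's formula is a sum over pairings of the letters $Y$. For each pair, join the two positions on the left of the letters, and join the two positions on their right. The resulting graph consists of cycles through an even number of junctions, and of paths whose extremities are starts or ends.

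Attach to each junction the *factor* $T_i/\sqrt N$, transposed at every second junction along a cycle or path. After summing over the matrix indices:

- a cycle contributes the trace of the product of its factors;
- a path contributes the product of its factors, evaluated between its two vectors;
- each pair of letters contributes $v=1/(1+h)$.

A cycle of length two contributes $1$, $0$ or $h$ when it has zero, one or two marks.

Cut the words at all junctions that are not in cycles of length two. The pairing matches the resulting segments two by two, letter by letter and in the same order. Call a matched pair of segments a *ribbon*. Contracting each segment to one letter gives the *skeleton*, which has the same paths, longer cycles and marks on them. A skeleton with $2q$ junctions has $q+n/2$ ribbons.

Let $\omega(j)$ be the total weight of a ribbon whose segments have $j$ letters each. Then $\omega(1)=v$, $\omega(2)=v^2$ and $\omega(j)=v\,\omega(j-1)+vh\,\omega(j-2)$. As $v+vh=1$, we have $v^2\le\omega\le1$. We obtain
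$$N^{n/2}\,\mathbb E\prod_ru_r^TP_{\ell_r}z_r=\sum_{\text{skeletons}}\ \sum_{(j_e)}\ \prod_e\omega(j_e)\prod_{\text{cycles}}(\cdots)\prod_{\text{paths}}(\cdots).\tag{3.7}$$
The ribbon lengths $j_e\ge1$ are subject to $\ell_r=\sum_em_{re}j_e+m_r$. Here $m_{re}$ is the number of segments of ribbon $e$ in word $r$, and $m_r$ is the number of marks of the skeleton in that word.

**Step 2: summability.** Put $\eta_*=c_0/L$. Each factor has operator norm at most $\sqrt{\eta_*}$. The fourth power of its Schatten 4-norm is at most $\max(1/N,\sum\eta_i^2)\le\Theta\eta_*^2$, for a fixed integer $\Theta$. By Hölder's inequality,
$$|\operatorname{tr}(\text{product of }k\text{ factors})|\le\Theta\,\eta_*^{k/2}\qquad(k\ge4).\tag{3.8}$$

Let $c$ be the number of cycles of a pairing, and let $\mathsf Z$ be a $\Theta\times\Theta$ standard Gaussian matrix. For words with $k_1,\dots,k_n$ letters and $\sum k_r=2q+n$, Wick's formula gives
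$$\sum_{\text{pairings}}\Theta^c=\mathbb E\prod_r(\mathsf Z^{k_r})_{11}\le\mathbb E\|\mathsf Z\|_2^{2q+n}\le(\Theta^2+2q+n)^{q+n/2}.$$
There are at most $2^{4q+n}$ choices of the $k_r$ and of the marks. So the sum of $\Theta^c$ over skeletons with $2q$ junctions is at most $C\,C_n^q\,q!$, where $C_n$ depends only on $n$.

If $|f-q|\le n$, the number of $f$-tuples of ribbon lengths with sum at most $nL$ is at most
$$(nL)^f/f!\le C_n^{q+1}L^f/q!.\tag{3.9}$$
Give a skeleton the weight $\mathrm{wt}=\Theta^c(C_nc_0)^q/q!$, which does not depend on $N$. We choose $c_0$ so that $C_n^2c_0\le1/2$. Then $\sum\mathrm{wt}<\infty$.

**Step 3: proof of (a).** We claim that, for every skeleton and all nonnegative sequences $a_r$ supported in $[1,L)$,
$$\sum_{(j_e)}\prod_ra_r(\ell_r)\le\frac{C_n^{q+1}L^q}{q!}\prod_r|a_r| .\tag{3.10}$$

Consider the multigraph whose vertices are the words and whose edges are the ribbons. Put one word from each connected component in a set $\mathcal A_1$, and the other words in $\mathcal A_2$. In each set the linear forms $\sum_em_{re}j_e$ are independent. For $\mathcal A_1$ they are nonzero with disjoint supports. For $\mathcal A_2$, the coefficients of a linear relation are opposite across each edge, so they vanish on a component once one of them does.

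Thus the values $(\ell_r)_{r\in\mathcal A_i}$ determine $|\mathcal A_i|$ suitably chosen ribbon lengths, given the others. It follows that $\sum\prod_{r\in\mathcal A_i}a_r(\ell_r)^2$, over lengths with sum at most $nL$, is bounded by $\prod_{r\in\mathcal A_i}|a_r|^2$ times (3.9) with $f=q+n/2-|\mathcal A_i|$. The Cauchy–Schwarz inequality gives (3.10).

Take $u_r=u$, $z_r=\xi_{\ell_r}/\sqrt N$ and $a_r(\ell)=\sqrt{Q_{\ell\ell}}$. The cycles and paths contribute at most $\Theta^c\eta_*^q\prod a_r(\ell_r)$. Each skeleton therefore contributes at most $C\,\mathrm{wt}\,(\sum Q_{\ell\ell})^{n/2}$, and (a) follows.

**Step 4: proof of (b).** Consider the matchings $\mathcal M=\{1,2\},\{3,4\},\dots$ and $\mathcal M'=\{2,3\},\dots,\{n,1\}$ of the words. In $\|A\|_n^n=\operatorname{tr}(AA^T)^{n/2}$, words matched by $\mathcal M'$ have equal lengths. The ends of words matched by $\mathcal M$ are linked by $EE^T$, which accounts for two more factors once the normalization $N^{-n/2}$ is included. These links concatenate the paths into open chains and closed loops. Every loop has an even number of factors.

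Call a ribbon a *leaf* if both its segments are last in their words. The leaves form a partial matching of the words. Suppose there are $b$ leaves, of which $b_0$ match a pair of $\mathcal M$. Exactly $b_0$ loops have two factors, and each of them has trace at most $1$. By (3.8), the cycles, loops and chains together contribute at most $\Theta^{c+n/2}\eta_*^{q+n/2-b_0}$.

Fix the lengths of the $q+n/2-b$ ribbons that are not leaves. This determines the length of each word without a leaf, and the difference of the lengths of two words that share a leaf. So at most one free length remains for each cycle formed by the leaves and $\mathcal M'$. Such a cycle contains a leaf outside $\mathcal M$, unless it is the whole of $\mathcal M\cup\mathcal M'$. Hence there are at most $b-b_0+1$ of them.

By (3.9), the skeleton contributes at most $CL\cdot\mathrm{wt}$. This proves (b).

**Step 5: proof of (c).** Let $\Sigma=\sum_{\ell\ge1}g(\ell)Q_{\ell\ell}$. By (a) it suffices to show that $\mathbb Ew_k^2=\Sigma+o(1)$ and $\mathbb Ew_k^2w_{k'}^2=\Sigma^2+o(1)$, uniformly in distinct $k,k'\notin\mathcal I$. By Step 3 and dominated convergence, we may treat one skeleton at a time. Three kinds contribute $o(1)$.

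- *A path contains a junction.* An unmarked junction improves the bound of Step 3 by $(N\eta_*)^{-1/2}\to0$. If all junctions of the path are marked, its two vectors can be replaced by their restrictions to $\mathcal I$. This restriction is zero for a start. For an end it makes $|a_r|=o(1)$ in (3.10).
- *A cycle is neither fully marked nor unmarked of length four.* A partly marked product has rank at most $m$, so (3.8) improves by $m(N\eta_*)^{-1/2}\to0$. An unmarked cycle of length $2r\ge6$ gives $N^{1-r}=o(\eta_*^r)$.
- *No path contains a junction, but $m_{re}\ne m_{r'e}$ for some ribbon $e$ and two words $r,r'$ sharing a leaf.* Now every word has a leaf, and the leaf of $r,r'$ contributes $Q_{\ell_r\ell_{r'}}$. The sums over the other leaves are bounded, by Cauchy–Schwarz. The pair $(\ell_r,\ell_{r'})$ depends injectively on the lengths of this leaf and of $e$. The contribution is thus $O(\eta_*^qL^{q-1}\sum|Q_{\ell\ell'}|)=o(1)$.

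In each remaining skeleton the words split into pairs, and each ribbon has one segment in each word of a pair. The two starts of a pair are joined directly, so they must carry the same basis vector. The sum over these skeletons for four words is therefore the square of the sum for two words.

For two words, number the ribbons $0,\dots,q$ in the order of the first word. The second word also begins with ribbon $0$ and ends with ribbon $q$. For $1\le i\le q$, let $\iota(i)$ be the ribbon that follows ribbon $i-1$ in the second word. The possible orders correspond to the permutations $\iota$ for which $i\mapsto\iota(i+1)$ is a single cycle of $\mathbb Z/q\mathbb Z$.

An $r$-cycle of $\iota$ is a cycle of the skeleton with $r$ junctions in each word. So $\iota$ has no fixed point, the two words have the same number of marks, and each $r$-cycle contributes $\mu_r$ after summing over its marks. For words of length $\ell$ there are $\ell^q/q!+O(L^{q-1})$ choices of ribbon lengths, and $\omega\to1$ uniformly. With $\mu_1=0$, the total is
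$$\sum_{\ell\ge1}Q_{\ell\ell}\sum_{q\ge0}\frac{\ell^q}{q!}\sum_\iota\prod_{\text{cycles of }\iota}\mu_r+o(1).$$

Boccara's formula [4] states that a permutation of $q$ points with cycle lengths $r_1,r_2,\dots$ is a product of two $q$-cycles in
$$(q-1)!\int_0^1\prod_i\big(u^{r_i}-(u-1)^{r_i}\big)du$$
ways. All $(q-1)!$ cycles of length $q$ are conjugate. Hence the inner sum equals the sum, over all permutations of $q$ points, of $\int_0^1\prod_{\text{cycles}}\mu_r(u^r-(u-1)^r)\,du$. By the exponential formula, the sum over $q$ is $g(\ell)$. ∎

*Proof of Lemma 3.7.* **Step 1: one array for all the quantities.** For $1\le k,l\le N$ put
$$\Gamma_{kl}=G_{kl},\qquad\Gamma_{0l}=\frac{M}{N^{1/\beta}}K_l,\qquad\Gamma_{k0}=\frac M{N^{1/\beta}\sqrt L}W_k,\qquad\Gamma_{00}=\frac M{\sqrt N}U .$$
The last coefficient is the product of the two before it. Equip arrays of this shape with the norm
$$\|\Gamma\|_*=\Big(\sum_{k,l=0}^N\|\Gamma_{kl}\|_n^\beta\Big)^{1/\beta},$$
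and put $R=N^\varepsilon M$. By Jensen's inequality, $\|\Gamma\|_*\le R$ implies (3.5). The bound on $\|X^\ell\|$ follows from $|(X^\ell)_{kl}|\le\|G_{kl}\|_n$.

If a number $z$ is added to $X_{ij}$, the resolvent identity shows that every block changes by the same rule:
$$\Gamma_{kl}\longmapsto\Gamma_{kl}+\Gamma_{ki}\,zS(I-zSG_{ji})^{-1}\,\Gamma_{jl},\qquad0\le k,l\le N.\tag{3.11}$$
Let $\mathsf c_i$ and $\mathsf r_j$ be the $\|\cdot\|_*$-norms of block column $i$ and block row $j$. The rule (3.11) gives the following stability property.

**(S)** If $|z|\,\|\Gamma\|_*\le1/4$, each of $\|\Gamma\|_*$, $\mathsf c_i$, $\mathsf r_j$, $\|G_{ji}\|_n$ is multiplied by a number in $[2/3,4/3]$.

**Step 2: Gaussian weights.** Let $Y$ be as in Lemma 3.8. We show that $\|\Gamma\|_*/R\to0$ in probability and that (3.6) holds. With $\mathbf D=I+H\otimes S$ and $\mathbf P=\sum_\ell P_\ell\otimes S^\ell$,
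$$(I-X\otimes S)^{-1}=\mathbf D+\mathbf D\mathbf P\mathbf D .\tag{3.12}$$
Put $\psi_k=1+|He_k|+|H^Te_k|$. By (3.2), $\sum_k\psi_k^\beta=O(N)$ and $N=O(M^\beta)$.

The block $\mathbf P_{kl}$ is a submatrix of a circulant matrix with eigenvalues $\sum_\ell(P_\ell)_{kl}z^\ell$, where $z^{2L}=1$. Lemma 3.8(a), applied to real and imaginary parts, gives $\mathbb E\|\mathbf P_{kl}\|_n^n\le CL(L/N)^{n/2}$. Hence
$$\mathbb E\|G_{kl}-\mathbf D_{kl}\|_n^\beta\le C\psi_k^\beta\psi_l^\beta L^{\beta/n}(L/N)^{\beta/2},\qquad\sum_{k,l}\|\mathbf D_{kl}\|_n^\beta\le CNL^{\beta/n}.$$

By (3.12), $K_l$ is the sum of $[e_l,He_l,0,\dots,0]$ and of four other matrices. Up to a shift of the columns, their transposes have the form in Lemma 3.8(b) for $X^T$, with $u=e_l$ or $u=He_l$. So $\mathbb E\|K_l\|_n^\beta\le C\psi_l^\beta L^{\beta/n}$.

Next put $\tilde\xi_\ell=\xi_\ell+H\xi_{\ell+1}$. This changes only coordinates in $\mathcal I$, and $\sum_\ell|\tilde\xi_\ell-\xi_\ell|^2=o(N)$ by (3.4). Thus $\tilde\xi$ satisfies the hypotheses of Lemma 3.8(c). Since $W=\tilde\xi+\mathbf D\mathbf P\tilde\xi$, part (a) and (3.2) give
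$$\sum_k\mathbb E|W_k|^\beta\le CN^{\beta/2}+CNL^{\beta/2}\le C'NL^{\beta/2}.$$

Finally,
$$U=\tilde\xi_0+\sum_{\ell\ge1}P_\ell\tilde\xi_\ell+H\sum_{\ell\ge1}P_\ell\tilde\xi_{\ell+1}.$$
By (a), the last term has mean squared norm $O(Nh)=o(N)$, the scalar product of the first two terms is $O_{\mathbb P}(\sqrt N)$, and the coordinates of the middle term have bounded fourth moments. Together with (c), this proves (3.6). Collecting the bounds gives $\|\Gamma\|_*=O_{\mathbb P}(L^{1/n}M)=o_{\mathbb P}(R)$.

**Step 3: a test function.** By Hölder's inequality, the $r$-th derivative of the polynomial $A\mapsto\|A\|_n^n$ has norm at most $n^r\|A\|_n^{n-r}$. So for $r\le3$ and $A\neq0$, the $r$-th derivative of $\|A\|_n^\beta$ has norm at most $C\|A\|_n^{\beta-r}$. This function is therefore $C^2$, with a $(\beta-2)$-Hölder second derivative. Summing over the blocks with Hölder's inequality, the same holds for $\|\Gamma\|_*^\beta$, and its first two derivatives are bounded on balls. The constants do not depend on the dimensions.

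Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For a fixed $\epsilon_1>0$, define $F$ by
$$F(\Gamma/R)=\chi\big(\|\Gamma/R\|_*^\beta\big)\;\chi\Big(\frac1{\epsilon_1}\Big[\Big(\frac{|U|^2}N-\sum_\ell g(\ell)Q_{\ell\ell}\Big)^2+\frac1{N^2}\sum_k(U_k-\xi_{0,k})^4\Big]\Big).$$
Here $U/\sqrt N=N^\varepsilon(\Gamma/R)_{00}$. The first two derivatives of $F$, and the Hölder constant of the second, are therefore bounded by $C_F=O(N^{12\varepsilon})$.

For Gaussian weights, $\mathbb EF\to1$ by Step 2. The lemma follows if the same holds for $X$, for every $\epsilon_1$. As $0\le F\le1$, only a lower bound is needed.

**Step 4: comparison.** For $\vartheta\in[0,1]$, take each entry of $Y^\vartheta$ independently from $Y$ with probability $\vartheta$, and from the Gaussian matrix otherwise. Let $\Gamma(z)$ be the array of $Y^\vartheta+H$ with $Y^\vartheta_{ij}$ replaced by $z$, and put $f_{ij}(z)=F(\Gamma(z)/R)$. Then
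$$\frac d{d\vartheta}\mathbb EF=\sum_{i,j}\mathbb E\big[f_{ij}(x)-f_{ij}(x')\big].$$
Here $x$ and $x'$ are fresh copies of $Y_{ij}$ and of its Gaussian counterpart.

Suppose first that $\|\Gamma(0)\|_*>2R$. If $f_{ij}(x')\neq0$, then $\|\Gamma(x')\|_*\le R$, and (S) forces $|x'|>1/(4R)$. This has probability at most $2e^{-N/(32R^2)}$. Since $f_{ij}(x)\ge0$, these terms contribute at least $-o(1)$ in total.

Suppose now that $\|\Gamma(0)\|_*\le2R$. Put $\rho_{ij}=\|G_{ji}\|_n+\mathsf c_i\mathsf r_j/R$, evaluated at $z=0$. For $|z|\rho_{ij}\le1/2$ and $1\le r\le3$, the $r$-th derivative of $\Gamma(z)/R$ has norm at most $C\rho_{ij}^r$, by (3.11). Consequently
$$\big|f_{ij}(z)-f_{ij}(0)-f_{ij}'(0)z-\tfrac12f_{ij}''(0)z^2\big|\le CC_F(\rho_{ij}|z|)^\beta .$$
This also holds for $|z|\rho_{ij}>1/2$, by bounding the four terms separately. Off the support of $H$, the first two moments of $x$ and $x'$ agree. The conditional expectation of $f_{ij}(x)-f_{ij}(x')$ is then $O(C_FM^{-\beta}N^{-\delta'}\rho_{ij}^\beta)$.

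To sum over $i,j$, we restore the entry $Y^\vartheta_{ij}$. It is independent of $\Gamma(0)$, and is at most $2/\sqrt N$ in absolute value with probability at least $3/4$. On that event (S) applies. With the quantities on the right evaluated at $Y^\vartheta+H$, we get
$$\sum_{i,j}\mathbb E\big[\rho_{ij}^\beta\mathbf 1_{\|\Gamma(0)\|_*\le2R}\big]\le C\,\mathbb E\Big[\mathbf 1_{\|\Gamma\|_*\le3R}\Big(\sum_{i,j}\|G_{ji}\|_n^\beta+\frac{\sum_i\mathsf c_i^\beta\sum_j\mathsf r_j^\beta}{R^\beta}\Big)\Big]\le C'R^\beta .$$
These terms thus contribute $O(N^{15\varepsilon-\delta'})=o(1)$.

On the support of $H$ we have $x=0$. There we use $|f_{ij}(x')-f_{ij}(0)|\le CC_F\rho_{ij}|x'|$ and $\rho_{ij}\le6R$. The $m$ terms contribute $O(mC_FR/\sqrt N)=O(N^{13\varepsilon-\kappa/12})=o(1)$.

Hence $\frac d{d\vartheta}\mathbb EF\ge-o(1)$, uniformly in $\vartheta$. ∎

*Proof of Theorem 3.2.* Rescaling time, we assume $\sigma=1$.

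**Step 1: power sums.** Expanding the logarithm in (3.1) gives
$$\Phi_N(t)=e^{t(\sum y_{ij}-1)}\int_0^1\exp\Big(\sum_{r\ge2}\frac{t^r}r\big(u^r-(u-1)^r\big)\Big(\sum y_{ij}^r+\frac{\mathbf 1_{r=2}}N\Big)\Big)du .\tag{3.13}$$
Write $\zeta_{ij}=N^\kappa y_{ij}=J_{ij}^2/N^{4/\alpha}$. By (H2), for every $z>0$,
$$N^2\,\mathbb P(\zeta_{11}>z)\le Cz^{-\alpha/2},\quad N^2\,\mathbb E[\zeta_{11};\zeta_{11}>z]\le Cz^{1-\alpha/2},\quad N^2\,\mathbb E[\zeta_{11}^2;\zeta_{11}\le z]\le Cz^{2-\alpha/2}.\tag{3.14}$$
Truncating at a large $z$ shows that
$$N^\kappa\Big(\sum y_{ij}-1\Big)=O_{\mathbb P}(1),\qquad N^{2\kappa}\sum y_{ij}^2=O_{\mathbb P}(1).\tag{3.15}$$

**Step 2: passage to a reduced matrix.** Let $L=\lceil11\tau N^\kappa\rceil$ and $b_N=N^{2/\alpha-\delta/2}$. Call a weight *heavy* if its modulus exceeds $b_N$, and *light* otherwise. Let $\mathcal H$ record the positions and values of the heavy weights. For large $N$, the event $\Omega_N$ depends only on $\mathcal H$, and we work on this event.

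The mean number of heavy weights is $O(N^{\alpha\delta/2})$. With probability tending to one there are at most $N^{2\delta}$ of them, and their row and column indices are all distinct and larger than $p$.

Given $\mathcal H$, the light weights are i.i.d. with a law $\nu$ of mean $\bar x=O(b_N^{1-\alpha})$. To center them, replace $\nu$ by
$$\nu'(dx)=\Big(1-\frac{\bar x(x-\bar x)}{\operatorname{Var}\nu}\Big)\nu(dx).$$
The density is $1+O(b_N^{2-\alpha})$, and $\nu'$ is a centered probability measure. Its $\chi^2$-divergence from $\nu$ is $O(\bar x^2)=o(N^{-2})$. So the replacement changes the law of the whole matrix by $o(1)$ in total variation.

The variance $v_N$ of $\nu'$ differs from $\int x^2d\nu$ by $O(b_N^{4-2\alpha})=o(1/L)$. Together with (3.14) at $z=N^{-\delta}$, this gives
$$\sum_{\text{light}}y_{ij}=v_N+o_{\mathbb P}(1/L),\qquad\sum_{\text{light}}y_{ij}^2=o_{\mathbb P}(L^{-2}).$$

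Put $v'=v_N(N-p)/N$ and $h'=\frac N{N-p}\sum_{\text{heavy}}y_{ij}=O(N^{2\delta}/L)$. Define $\varrho>0$ by $\varrho^2=v'(1+h'/\varrho^2)$. Then
$$\varrho^2=v'+h'+O(h'^2)=\sum y_{ij}+o_{\mathbb P}(1/L)=1+O_{\mathbb P}(1/L).$$

With this choice, $\bar X=J/(\varrho\sqrt N)$ is a reduced matrix of size $N-p$, bordered by the indices $1,\dots,p$. The variance condition is the definition of $\varrho$. The conditions on the $\eta_i$ come from $\Omega_N$ and (3.15). The moment conditions follow from (H2), since $b_N^{\beta-\alpha}N^{-\beta/2}\asymp M^{-\beta}N^{-\delta'}$.

Comparing (3.3) with (3.13), the $\mathcal H$-measurable function $\widehat\Phi(t)=\varrho^{2t}g(t)$ satisfies
$$\sup_{t\le L}|\widehat\Phi(t)-\Phi_N(t)|\to0\quad\text{in probability}.\tag{3.16}$$

Lemmas 3.6 and 3.7 hold along every sequence that satisfies their hypotheses. They are therefore uniform once the constants and rates in those hypotheses are fixed. So we may apply them conditionally on $(\mathcal H,V_0)$, outside an event of arbitrarily small probability, and treat $O_{\mathbb P}$ and $o_{\mathbb P}$ bounds as deterministic.

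**Step 3: the exponential series.** Put $\pi_\ell(t)=t^\ell/\ell!$. By (2.1),
$$\frac{V^{(N)}(t_a)}{\Lambda(t_a)}=\sum_{\ell\ge0}\bar X^\ell\xi^a_\ell,\qquad\xi^a_\ell=\frac{\varrho^\ell\pi_\ell(t_a)}{\sqrt{\phi_0I_0(2t_a)}}V_0 .$$
Lemma 3.7, applied after Step 2 with $p=0$, bounds $\|(J/\sqrt N)^\ell\|$ by $CN$ for $\ell<L$. Submultiplicativity then gives the bound $CN2^\ell$ for all $\ell$. For $\ell\ge L$ we have $\pi_\ell(t_a)\le(et_a/\ell)^\ell\le4^{-\ell}$. So the terms with $\ell\ge L$ are negligible, and we discard them.

The standard estimate $I_0(2t)\asymp e^{2t}/\sqrt{1+t}$ gives
$$\frac{(\sum_\ell\pi_\ell(t))^2}{I_0(2t)}\le C\sqrt{1+t},\qquad\frac{\pi_\ell(t)^2}{I_0(2t)}\le C\sqrt{1+t}\;e^{-t}\pi_\ell(t).\tag{3.17}$$
The first inequality yields $\sum|Q^{ab}_{\ell\ell'}|=O_{\mathbb P}(\sqrt L)$. The other hypotheses of Lemma 3.6 follow from three consequences of (H1): $|V_0|^2/N\to\phi_0$, $\max_j|V_0^j|=o_{\mathbb P}(\sqrt N)$, and the sum of $(V_0^j)^2$ over $\mathcal I\cup\{1,\dots,p\}$ is $O_{\mathbb P}(N^{2\delta})$.

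It remains to identify the covariance. The function $\widehat\Phi^{1/2}$ is bounded and $O(1/L)$-Lipschitz on $[0,L]$. For $t\le\tau N^\kappa$, the second inequality in (3.17) and the variance of the Poisson law give
$$\sum_{\ell\ge1}\big(\widehat\Phi(\ell)^{1/2}\mathbf 1_{\ell<L}-\widehat\Phi(t)^{1/2}\big)^2\pi_\ell(t)^2\le\frac C{L^2}\sum_\ell(\ell-t)^2\pi_\ell(t)^2\le\frac{C'}{\sqrt L}I_0(2t).$$
By Cauchy–Schwarz, uniformly in $s,t\le\tau N^\kappa$,
$$\sum_{1\le\ell<L}\widehat\Phi(\ell)\pi_\ell(s)\pi_\ell(t)=\sqrt{\widehat\Phi(s)\widehat\Phi(t)}\;\widetilde I_0(2\sqrt{st})+o\Big(\sqrt{I_0(2s)I_0(2t)}\Big).\tag{3.18}$$

Given $(\mathcal H,V_0)$, the term $\ell=0$ and the function $\widehat\Phi$ are fixed. Lemma 3.6, (3.18) and (3.16) now give the result along an arbitrary sequence of times, hence uniformly. ∎

*Proof of Corollary 3.3.* Under (H3), the point process $(\zeta_{ij})$ converges to $(\zeta_i)$ on $(z,\infty)$ for every $z>0$. By (3.14), the points below $z$ contribute $O(z^{2-\alpha/2})$ to the variance of the centered sum and to the mean of the sum of squares. Hence the maximum, the centered sum and the higher power sums converge jointly.

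By (3.13), conditionally on $\Omega_N$, the function $s\mapsto\Phi_N(st_N)$ converges in law to $s\mapsto\Phi(s\tau)$, uniformly on $[0,1]$. Since $e^{-\lambda t_N}/\Lambda(t_N)\to0$, Theorem 3.2 gives the stated limit.

Adding a point $\zeta$ to the process multiplies $\Phi(\tau)$ by at least $1+\tau\zeta$. The number of points with $\tau\zeta\in[c_\alpha/2,c_\alpha]$ is a nondegenerate Poisson variable, independent of the other points. So $\Phi(\tau)$ is unbounded. ∎

*Proof of Theorem 3.1.* If $T_N=o(N^\kappa)$, then (3.13) and (3.15) give $\sup_{t\le T_N}|\Phi_N(t)-1|\to0$ in probability. By Theorem 3.2, the upper limit of the distance in Definition 2.1 is at most $C\tau^{\alpha/2}$ for every $\tau>0$. It is therefore zero.

Otherwise there is $\tau>0$ such that $t_N=\tau N^\kappa/\sigma\le T_N$ along a subsequence. Under (H3), Corollary 3.3 gives $c>0$ such that, for all $z>0$,
$$\liminf_N\mathbb P\big(|V^{1,(N)}(t_N)|>z\Lambda(t_N)\big)\ge c\,\mathbb P\big(\sqrt{\Phi(\tau)}\,|\mathcal N_1|>z\big).$$
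Since $\Phi(\tau)$ is unbounded, the right side exceeds $\mathbb P(|\mathcal N_1|>z)$ for large $z$. But $V^{1,(\infty)}(t_N)/\Lambda(t_N)$ converges in law to $\mathcal N_1$. So validity fails, already for one neuron at one time. ∎

**Remark 3.9 (Lighter tails).** Nothing is lost by requiring $\alpha\le8/3$. If $\mathbb P(|J_{11}|>x)=o(x^{-8/3})$, then $\mathbb P(\Omega_N)\to1$ and there are no Poisson points in the limit. Formula (3.1) at $\sigma t=\tau\sqrt N$ then tends to $\sinh(\tau^2/2)/(\tau^2/2)>1$. This is the factor found in [15] for complex Gaussian matrices.

### 3.2 Propagation of chaos

The preceding results also describe the population of neurons in a single realization of the network. For a bounded Lipschitz function $\varphi$ on $\mathbb R^d$, write $\varphi[V]=\varphi\big((V(t_a)/\Lambda(t_a))_{a\le d}\big)$.

**Theorem 3.10.** *Assume (H1), (H2) and $\gamma=0$, and let the times $t_a>0$ depend on $N$.*

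*(i) If $\max t_a=o(N^\kappa)$, then $\frac1N\sum_k\varphi[V^{k,(N)}]-\mathbb E\varphi[V^{1,(\infty)}]\to0$ in probability.*

*(ii) If $\sigma\max t_a\le\tau N^\kappa$, then $\frac1N\sum_k\varphi[V^{k,(N)}]-\mathbb E\big(\varphi[\widehat V^1]\mid J\big)\to0$ in probability, conditionally on $\Omega_N$.*

*Proof.* In (ii), $m_N=\mathbb E(\varphi[\widehat V^1]\mid J)$ is a uniformly bounded and uniformly Lipschitz function of $(\sqrt{\Phi_N(t_a)})_a$. Both $m_N$ and $\Omega_N$ are invariant under relabeling of the neurons. The conditional mean square of the difference is thus
$$\mathbb E\big[(\varphi[V^{1,(N)}]-m_N)(\varphi[V^{2,(N)}]-m_N)\mid\Omega_N\big]+O(1/N).$$
By Theorem 3.2 we may replace $V^{k,(N)}$ by $\widehat V^k$, at a cost $o(1)$. The expectation then vanishes, because the $\widehat V^k$ are i.i.d. given $J$. Part (i) follows in the same way from Theorem 3.1. ∎

Under (H3) and conditionally on $\Omega_N$, the empirical law of the normalized potentials at time $\tau N^\kappa/\sigma$ therefore converges in distribution to a centered Gaussian law with random variance $\Phi(\tau)$. Propagation of chaos fails at this scale.

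## 4 Long-time behavior of the particle system with Brownian noise ($\gamma\ne0$)

### 4.1 Mean field limit and its correction

Given $J$, let the $A_N^k$ be independent centered Gaussian processes, independent of $V_0$, $B$ and the $Z^k$, with covariance
$$\int_0^se^{2\lambda u}\sqrt{\Phi_N(s-u)\Phi_N(t-u)}\;\widetilde I_0\big(2\sigma\sqrt{(s-u)(t-u)}\big)du,\qquad s\le t.$$

**Theorem 4.1.** *Assume (H1), (H2) and $\gamma\neq0$. The conclusion of Theorem 3.2 holds with*
$$\widehat V^k(t)=e^{-\lambda t}\Big[V_0^k+\gamma\int_0^te^{\lambda u}dB^k(u)+\sqrt{\Phi_N(t)}\,Z^k(t)+\gamma A^k_N(t)\Big].$$
*The mean field limit is valid on $[0,T_N]$ whenever $T_N=o(N^\kappa)$. If (H3) holds and $\lambda\le\sigma$, this condition is also necessary.*

*Proof.* **Part 1: approximation.** Take $\sigma=1$ and keep Steps 1 and 2 of the proof of Theorem 3.2. We now condition on $(\mathcal H,V_0,B)$. The inputs are $\xi^a_\ell=\varrho^\ell\bar\xi^a_\ell$, where
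$$\bar\xi^a_\ell=\frac{e^{-\lambda t_a}}{\Lambda(t_a)}\Big[\pi_\ell(t_a)V_0+\gamma\int_0^{t_a}e^{\lambda u}\pi_\ell(t_a-u)\,dB(u)\Big].$$
Their coordinates are i.i.d., and
$$\bar Q^{ab}_{\ell\ell'}:=\mathbb E\,\bar\xi^a_{\ell,1}\bar\xi^b_{\ell',1}=\frac{e^{-\lambda(t_a+t_b)}}{\Lambda(t_a)\Lambda(t_b)}\Big[\phi_0\pi_\ell(t_a)\pi_{\ell'}(t_b)+\gamma^2\int_0^{t_a\wedge t_b}e^{2\lambda u}\pi_\ell(t_a-u)\pi_{\ell'}(t_b-u)\,du\Big].$$
These numbers are nonnegative and $\sum_\ell\bar Q^{aa}_{\ell\ell}=1$. By (3.17) and Cauchy–Schwarz, $\sum_{\ell,\ell'}\bar Q^{ab}_{\ell\ell'}=O(\sqrt L)$. For $\ell\ge L$ we have $\bar Q^{aa}_{\ell\ell}\le16^{-\ell}$, so these terms can be discarded as before.

We next compare the empirical scalar products with their means. In $\langle\bar\xi^a_\ell,\bar\xi^b_{\ell'}\rangle/N$, the term quadratic in $V_0$ equals its mean times $1+o_{\mathbb P}(1)$, with the same factor for all indices. The other terms are averages of i.i.d. variables. Their total standard deviation is at most $C(\bar Q^{aa}_{\ell\ell}\bar Q^{bb}_{\ell'\ell'}/N)^{1/2}$. These errors sum to $O_{\mathbb P}(L/\sqrt N)$ over all $\ell,\ell'<L$, and to $O_{\mathbb P}(N^{-1/2})$ over $\ell=\ell'$. Hence
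$$\sum|Q^{ab}_{\ell\ell'}|=o_{\mathbb P}(L),\qquad\Sigma_{ab}=\sum_{1\le\ell<L}\widehat\Phi(\ell)\bar Q^{ab}_{\ell\ell}+o_{\mathbb P}(1).$$

The remaining hypotheses of Lemma 3.6 follow from Markov's inequality, (H1) and Gaussian tail bounds. Apply (3.18) at $(t_a,t_b)$ and at $(t_a-u,t_b-u)$, integrate in $u$, and use (3.16). Up to $o_{\mathbb P}(1)$, this identifies $\Sigma$ with the conditional covariance of the last two terms of $\widehat V^k/\Lambda$. The term $\ell=0$ gives the first two terms. This proves the first assertion, and the second follows as in Theorem 3.1.

**Part 2: necessity.** Assume (H3) and let $t_N=\tau N^\kappa$. As $u\to\infty$,
$$e^{-2\lambda u}I_0(2u)\sim e^{2(1-\lambda)u}/\sqrt{4\pi u}.$$
For $\lambda\le1$, the first two terms of $\widehat V^1(t_N)/\Lambda(t_N)$ therefore tend to zero in probability.

If $\lambda<1$, the integral defining $\Lambda(t_N)^2$ is concentrated within $O(1)$ of $t_N$. By the proof of Corollary 3.3, on $\Omega_N$ the conditional variance of the last two terms converges in law to $\Phi(\tau)$. If $\lambda=1$, it converges to $\int_0^1\Phi(\tau s^2)\,ds$. Both limits are unbounded, by the argument of that corollary. We conclude as in Theorem 3.1. ∎

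### 4.2 Propagation of chaos

**Theorem 4.2.** *Under (H1) and (H2), Theorem 3.10(i) also holds for $\gamma\ne0$.*

*Proof.* The neurons are exchangeable. The second moment computation of Theorem 3.10 applies, with Theorem 4.1 for $p=2$ in place of Theorem 3.1. ∎
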